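# Non-Asymptotic Limits on Certifying Causally Conditioned Directed Information Rates of Gaussian Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error bound of Zheng and Lamperski for Gaussian directed information rates requires spectral bounds and a decay bound on the optimal predictors. This paper studies what can be guaranteed from the spectral bounds alone. Consider any stationary Gaussian sequence with a positive definite rational spectrum of condition number $\kappa$, and any sample size $N$. We construct a second such sequence whose $N$ samples have exactly the same law, whose causally conditioned directed information rate is zero, and whose condition number is $O(\kappa\log(2\kappa))$. In fixed dimension, and with conditioning on the strict past, any prescribed directed information graph can be obtained with condition number $\kappa^{2+o(1)}$. The order $\kappa\log\kappa$ and the exponent $2$ are optimal in the worst case, in every fixed dimension. When the spectral bounds are held fixed and source, target and conditioning sequence are scalar, every rate above $\log\cosh\log\cosh(\frac12\log\kappa)$ can be certified to be nonzero, and this threshold is exact.

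**Keywords:** Directed Information, Granger Causality, Covariance Extension, Lower Bounds

## 1. INTRODUCTION

Directed information (DI) was developed in (Marko, 1973; Massey, 1990), and its causally conditioned form in (Kramer, 1998). Its nonzero values define the edges of the DI graph of a network (Quinn et al., 2015). For Gaussian sequences, these edges are the Granger-causal links.

Zheng and Lamperski (2025) estimate the Gaussian causally conditioned DI rate with error $O(N^{-1/2}\log N)$. Their bound involves spectral bounds $c_{\min},c_{\max}$, and also constants $\rho,b$ that control the decay of two optimal predictors. They remark that $\rho$ is usually unknown. A larger model order removes $\rho$ from the estimator, but not from the guarantee.

Without a decay bound, a link can be missed because its delay exceeds the record. It is less obvious whether a link that is plainly visible in the data can be certified. One-sided inference is often possible when two-sided inference is not (Donoho, 1988).

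The closest impossibility results concern nonparametric null hypotheses. Shah and Peters (2020) prove that valid tests of conditional independence have no power, and Bodik and Pasche (2024, Section S.2) give a version for unrestricted Granger non-causality. Those results do not cover a null hypothesis that is Gaussian, rational and well conditioned. For linear models, the difficulty of inference with unrestricted lags is studied in (Sims, 1972b; Faust, 1999; Pötscher, 2002). The bias that finite windows cause in DI estimates is studied in (Schamberg and Coleman, 2019). To our knowledge, none of these works determines what spectral bounds allow one to certify about causality.

The main contribution of this paper is a pair of constructions. They change the causal structure of an arbitrary Gaussian sequence with positive definite rational spectrum, and leave the law of the data unchanged. In fixed dimension, the worst-case condition number needed is of order $\kappa\log\kappa$ to remove one link, and $\kappa^{2+o(1)}$ to impose an arbitrary graph. Neither depends on $N$. We also derive from the estimator of Zheng and Lamperski a lower confidence bound that is free of $\rho$ and $b$. It is optimal in the worst case when the source and the conditioning sequence each have at least as many coordinates as the target.

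Section 2 defines the problem and Section 3 states the results. The three theorems are proved in Sections 4, 5 and 6. Section 7 works out an example, and Section 8 concludes.

## 2. Problem Setup

### 2.1 Notation

Random variables are bold, $j=\sqrt{-1}$, and $\star$ is the conjugate transpose. The vector $\mathbf w[i:k]$ stacks $\mathbf w[i],\dots,\mathbf w[k-1]$. Norms are Euclidean or spectral unless defined otherwise.

For a function $F$ on the unit circle $\mathbb T$, $\langle F\rangle$ is its mean, and $\langle z^kF\rangle$ is its coefficient at lag $k$. With $N$ fixed, $F\equiv G$ means that the coefficients agree at all lags $|k|<N$. Rational functions of $z$ have real coefficients. Such a function is *stable* if it has no pole in $|z|\ge1$, a region that always includes $\infty$. Stable functions are causal filters.

### 2.2 Causally Conditioned Directed Information Rates

Let $\mathbf w=(\mathbf x,\mathbf y,\mathbf z)$ be a real, zero-mean, stationary sequence, and let $\mathbf v=(\mathbf y,\mathbf z)$. The dimensions are $n_X,n_Y\ge1$ and $n_Z\ge0$, with $n_V=n_Y+n_Z$ and $n_W=n_X+n_V$. The autocovariance is $R[k]$ and the spectrum is $\Phi(z)=\sum_kR[k]z^{-k}$. We use the assumptions of (Zheng and Lamperski, 2025).

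**Assumption 1.** $c_{\min}I\preceq\Phi\preceq c_{\max}I$ on $\mathbb T$, with $c_{\min}>0$.

**Assumption 2.** The spectrum is rational.

**Assumption 3.** The sequence is Gaussian.

Let $H$ be the optimal one-step predictor of $\mathbf w$ and $\Sigma$ its error covariance. Let $\Gamma$ be the error covariance for predicting $\mathbf v$ from its own past. Let $S_p$ and $U_p$ be the covariances of $\mathbf y[p]$ given $\mathbf w[0:p]$ and given $\mathbf v[0:p]$, respectively. Theorem 1 of (Zheng and Lamperski, 2025) and its proof show that, as $p\to\infty$,
$$
I_p:=I(\mathbf x[0:p];\mathbf y[p]\mid\mathbf v[0:p])=\frac12\log\frac{\det U_p}{\det S_p}\ \longrightarrow\ I^\infty=\frac12\log\frac{\det\Gamma_{yy}}{\det\Sigma_{yy}}.\tag{1}
$$
Here $I^\infty=I^\infty(\mathbf x\to\mathbf y\|\mathbf z)$ is the causally conditioned DI rate, called the *rate* below. It vanishes exactly when $\Gamma_{yy}=\Sigma_{yy}$. Their Lemma 2 gives
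$$
c_{\min}I\preceq\operatorname{Cov}(\mathbf w[i:k])\preceq c_{\max}I\qquad(i<k).\tag{2}
$$

The *DI graph* has the coordinates of $\mathbf w$ as nodes. It has an edge $l\to i$, for $l\ne i$, when the rate from $\mathbf w_l$ to $\mathbf w_i$, causally conditioned on all other coordinates, is positive. By (2), expansions in the variables $\mathbf w_l[k]$ are unique. So this edge is present exactly when $H_{il}$ is not the zero function.

### 2.3 Problem

Fix $c_{\min}<c_{\max}$, set $\kappa=c_{\max}/c_{\min}$, and let $\mathcal C$ be the class of sequences satisfying Assumptions 1–3 with these constants. We identify a sequence with its spectrum. The *condition number* of a spectrum is the smallest ratio of constants for which it satisfies Assumption 1.

An *$N$-twin* of $\Phi$ is a spectrum $\Phi'\equiv\Phi$ that satisfies Assumptions 1–3 with some constants. The data $\mathbf w[0:N]$ have the same law under $\Phi$ and $\Phi'$. The problem is to determine which causal structures occur among well-conditioned twins, and hence which conclusions the data can support.

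The following sequence is used several times. For independent white Gaussian sequences $\boldsymbol\alpha,\boldsymbol\beta$ with variances $\lambda_+\ge\lambda_-$, let $\mathcal P(\lambda_+,\lambda_-)$ be the scalar pair
$$
\mathbf y[k]=\frac{\boldsymbol\alpha[k]+\boldsymbol\beta[k]}{\sqrt2},\qquad \mathbf x[k-1]=\frac{\boldsymbol\alpha[k]-\boldsymbol\beta[k]}{\sqrt2}.\tag{3}
$$
It is a first-order vector autoregression, or VAR(1), and its spectrum has eigenvalues $\lambda_\pm$. For every $p$ it has $I_p=I^\infty=\psi(\lambda_+/\lambda_-)$, where
$$
\psi(s)=\log\frac{s+1}{2\sqrt s}=\log\cosh\left(\tfrac12\log s\right).
$$
We also write $K=(\kappa+1)^2/(4\kappa)$ for the Kantorovich constant.

## 3. Indistinguishable Sequences and Confidence Bounds

### 3.1 Removing a Causal Link

The first theorem shows that a slight widening of the spectral bounds suffices to remove any link. Section 4 contains the proof.

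**Theorem 1.**

*(a) For every $N\ge1$, every $\Phi\in\mathcal C$ has an $N$-twin $\Phi'$ with rate zero and*
$$
\frac{c_{\min}}{66}\,I\preceq\Phi'\preceq18(4+\log\kappa)\,c_{\max}\,I.\tag{4}
$$

*(b) For all dimensions, $\mathcal C$ contains a VAR(1) whose $N$-twins with rate zero, for $N\ge2$, all have condition number at least $(\kappa-1)\log\kappa/(2n_V)$.*

**Remark 1.** Suppose that a test of $I^\infty=0$ has level $\nu$ over the rational Gaussian sequences satisfying (4). Then it rejects with probability at most $\nu$ under *every* member of $\mathcal C$, at every sample size. This is consistent with the error bound of Zheng and Lamperski, because the predictors of the twin depend on $N$.

### 3.2 Prescribing the Directed Information Graph

The whole graph can also be changed, at a higher cost. Section 5 contains the proof.

**Theorem 2.**

*(a) For every $\delta>0$ there is a constant $C$, depending only on $\delta$ and $n_W$, with the following property. For every $\Phi\in\mathcal C$, every $N\ge1$ and every directed graph $\mathcal G$ without self-loops on the coordinates, $\Phi$ has an $N$-twin with DI graph $\mathcal G$ and condition number at most $C\kappa^{2+\delta}$.*

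*(b) For all dimensions, $\mathcal C$ contains a VAR(1) whose $N$-twins with empty DI graph, for $N\ge2$, all have condition number at least $K^2\log K$.*

**Remark 2.** Since $K\ge\kappa/4$, part (a) fails for $\delta=0$. The twins in (a) have correlated innovations. Definition (1) involves only the strict past of $\mathbf x$, so this correlation does not count as an edge.

### 3.3 Confidence Bounds Without Predictor Decay

Now keep the constants of $\mathcal C$ fixed. Define $g$ on $[1,\kappa]$ and $\Lambda$ on $[0,\psi(\kappa)]$ by
$$
g(s)=\begin{cases}1,&1\le s\le K,\\ s/K,&K\le s\le(\kappa+1)/2,\\ \kappa/(\kappa+1-s),&(\kappa+1)/2\le s\le\kappa,\end{cases}\qquad\Lambda(\psi(s))=\psi(g(s)).
$$

For $1\le p<N$, let $\tilde{\mathbf R}$ be the average of the $N-p$ available outer products $\mathbf w[k:k+p+1]\mathbf w[k:k+p+1]^\top$. The estimator $\tilde{\mathbf I}$ of Zheng and Lamperski is $I_p$ computed from $\tilde{\mathbf R}$. Their Lemma 6 states that, for $\nu\in(0,1)$, with probability at least $1-\nu$,
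$$
\|\tilde{\mathbf R}-\mathbb E\tilde{\mathbf R}\|\le\epsilon:=2c_{\max}\max\left\{(p+1)a,\sqrt{(2p+1)a}\right\},\tag{5}
$$
where $a=8\left(\log(2/\nu)+n_W(p+1)\log13\right)/(N-p)$. When $\epsilon<c_{\min}$, set
$$
\Delta=\frac{n_Y}{2}\log\frac{c_{\min}+\epsilon}{c_{\min}-\epsilon}.
$$
The next theorem and its corollary are proved in Section 6.

**Theorem 3.**

*(a) For every $\Phi\in\mathcal C$ and $p\ge1$, we have $I_p\le n_Y\psi(\kappa)$ and*
$$
I^\infty\ge n_Y\Lambda(I_p/n_Y).\tag{6}
$$
*If $n_Z=0$, then also*
$$
I^\infty\ge I_p-\frac{n_Y}2\log\frac{\kappa-1}{\log\kappa}.\tag{7}
$$
*If $\epsilon<c_{\min}$, then with probability at least $1-\nu$ these bounds hold with $\max\{\tilde{\mathbf I}-\Delta,0\}$ in place of $I_p$.*

*(b) Suppose that $n_X,n_Z\ge n_Y$. For each $t\in[0,\psi(\kappa)]$, $\mathcal C$ contains a VAR(1) with $I_p=I^\infty=n_Yt$ for all $p$ that has, for every $N$, an $N$-twin in $\mathcal C$ with rate $n_Y\Lambda(t)$.*

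Under the sequence in (b), any lower confidence bound with coverage $1-\nu$ on $\mathcal C$ is at most $n_Y\Lambda(t)$ with probability at least $1-\nu$. The empirical version of (6) converges to this value.

Fix $\nu\in(0,1)$. Call $\Phi\in\mathcal C$ *certifiable* if there are tests based on $\mathbf w[0:N]$ that have level $\nu$ over the zero-rate members of $\mathcal C$ and whose power at $\Phi$ tends to one. Let $I^*$ be the supremum of the rates of the members of $\mathcal C$ that are not certifiable.

**Corollary 1.** *If $n_X,n_Z\ge n_Y$, then*
$$
I^*=n_Y\psi(K)=n_Y\log\cosh\log\cosh\left(\tfrac12\log\kappa\right).
$$
*If $n_X\ge n_Y$ and $n_Z=0$, then, as $\kappa\to\infty$,*
$$
I^*=\frac{n_Y}{2}\left(\log\kappa-\log\log\kappa+O(1)\right).
$$

**Remark 3.** In both cases the largest rate in $\mathcal C$ is $n_Y\psi(\kappa)$. Since $t-\log\cosh t<\log2$, the first threshold is within one bit per target coordinate of this maximum. The threshold is a worst-case quantity, and particular sequences below it may be certifiable.

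## 4. Proof of Theorem 1

Rescaling does not change rates, so all proofs take $c_{\min}=1$ and $c_{\max}=\kappa$.

### 4.1 Preliminary Results

The first lemma gives a modulation that is invisible at lags below $N$.

**Lemma 1.** *Given finitely many rational matrices $F_i$ without poles on $\mathbb T$, there is a stable scalar $\zeta$ with $|\zeta|=1$ on $\mathbb T$ and $\zeta(\infty)=0$ such that each $\zeta F_i$ is stable, and $\zeta^kF_i\equiv0$ for all integers $k\ne0$. Consequently, $f(\zeta)F_i\equiv\langle f\rangle F_i$ for every Laurent polynomial $f$.*

*Proof:* Let $B$ be a stable all-pass function whose zeros cancel all poles of the $F_i$ and of $F_i^\star=F_i(1/z)^\top$ in $|z|>1$. Set $\zeta=z^{-N}B$. For $k\ge1$, both $\zeta^kF_i$ and $\zeta^kF_i^\star$ have coefficients only at lags $N$ and above. Taking adjoints covers $k\le-1$. $\square$

The next lemma gives an analytic function with mean zero that is nearly constant under a weight of height $O(\log\kappa)$. It uses the classical quenching function from the Carleman–Goluzin–Krylov formula.

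**Lemma 2.** *There are a real polynomial $h$ with $h(0)=0$ and a real Laurent polynomial $\phi$ such that, on $\mathbb T$,*
$$
|h|\le4,\qquad0\le\phi\le4+\log\kappa,\qquad\langle\phi\rangle=\langle h\phi\rangle=1,\qquad\langle|h|^2\phi\rangle\le1+\frac1{2\kappa}.
$$

*Proof:* Let $t=(32\kappa)^{-1/2}$. Let $E$ be an arc, symmetric about the real axis, of normalized length $q=1/\log_2(2/t)$. Note that $1/q\le4+\log\kappa$.

Let $f$ be the outer function on the unit disc with $f(0)>0$, modulus $t$ on $E$, and modulus $2$ on the rest of $\mathbb T$. It has real coefficients, and
$$
\log f(0)=q\log t+(1-q)\log2=0.
$$
Let $h_1$ and $\phi$ be Fejér means of $1-f$ and $1_E/q$. Then $h_1(0)=0$, $|h_1|\le3$, $0\le\phi\le1/q$ and $\langle\phi\rangle=1$. As the order grows, $\langle|h_1-1|^2\phi\rangle\to t^2$. Fix an order for which this mean is at most $1/(16\kappa)$.

The number $c=\langle h_1\phi\rangle$ is real, and $c\ge3/4$ by the Cauchy–Schwarz inequality. Set $h=h_1/c$. Since the mean minimizes the mean squared deviation,
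$$
\langle|h|^2\phi\rangle-1=c^{-2}\langle|h_1-c|^2\phi\rangle\le c^{-2}\langle|h_1-1|^2\phi\rangle\le\frac1{9\kappa}.\qquad\square
$$

The lower bounds use the chord argument behind the reverse arithmetic–geometric mean inequality of Specht (1960).

**Lemma 3.** *Let an $n$-dimensional stationary sequence have spectrum between $mI$ and $mkI$, with $m>0$ and $k>1$. Let $R$ be its covariance and $\Gamma$ its prediction error covariance. Then*
$$
\log\det(\Gamma/m)\ge\frac{\log k}{k-1}\operatorname{Tr}(R/m-I),\qquad\frac{\det R}{\det\Gamma}\le\left(\frac{k-1}{\log k}\right)^n.
$$

*Proof:* Let $a=\log k/(k-1)\le1$. By (Wiener and Masani, 1957), $\log\det\Gamma$ is the mean log-determinant of the spectrum. The first claim follows by applying $\log\lambda\ge a(\lambda-1)$, valid on $[1,k]$, to the eigenvalues of the spectrum divided by $m$. For the second, apply
$$
\log\lambda-a(\lambda-1)\le\log(1/a)-1+a\le\log(1/a)
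$$
to the eigenvalues of $R/m$. $\square$

### 4.2 Proof of Theorem 1

*Part (a).* We make $\mathbf x$ a causal filter of $\mathbf v$ plus independent noise, which is the form of non-causality identified by Sims (1972a). Set
$$
\mu=1/34,\qquad P=\Phi_{vv}-\mu I,\qquad G=\Phi_{xv}P^{-1}.
$$
Take $h,\phi$ from Lemma 2. Take $\zeta$ from Lemma 1, applied to $P$, $G$, $GP$, $GPG^\star$ and $GG^\star$. Define
$$
\Psi=\phi(\zeta)P+\mu I,\qquad W=h(\zeta)G,\qquad S=\Phi_{xx}-\langle|h|^2\phi\rangle GPG^\star-\mu\langle|h|^2\rangle GG^\star,
$$
$$
\Phi'=\begin{bmatrix}S+W\Psi W^\star&W\Psi\\ \Psi W^\star&\Psi\end{bmatrix}.
$$
This matrix is rational. Lemma 1 and the identities $\langle h\rangle=0$, $\langle\phi\rangle=\langle h\phi\rangle=1$ give
$$
\Psi\equiv\Phi_{vv},\qquad W\Psi\equiv GP=\Phi_{xv},\qquad S+W\Psi W^\star\equiv\Phi_{xx}.
$$
Thus $\Phi'\equiv\Phi$.

To prove (4), multiply $\Phi\succeq I$ by $[I\ \ {-G}]$ and its adjoint. This gives
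$$
\Phi_{xx}-GPG^\star\succeq I+(1-\mu)GG^\star.
$$
In particular, $GPG^\star+\mu GG^\star\preceq\kappa I$. By Lemma 2,
$$
S\succeq\tfrac12I+(1-17\mu)GG^\star=\tfrac12(I+GG^\star).
$$
Since $\Psi\succeq\mu I$, the quadratic form of $\Phi'$ at $(u_1,u_2)$ is at least
$$
\tfrac12\|u_1\|^2+\tfrac12\|G^\star u_1\|^2+\mu\|W^\star u_1+u_2\|^2.
$$
Also $\|u_2\|\le4\|G^\star u_1\|+\|W^\star u_1+u_2\|$. By the Cauchy–Schwarz inequality, the last two terms in the display sum to at least $\|u_2\|^2/(32+34)$. Hence $\Phi'\succeq I/66$.

With $\Omega=4+\log\kappa$, we have $S\preceq\kappa I$, $\Psi\preceq\Omega\kappa I$ and $W\Psi W^\star\preceq16\Omega\kappa I$. The norm of a positive semidefinite block matrix is at most the sum of the norms of its diagonal blocks. So $\Phi'\preceq18\Omega\kappa I$.

Finally, realize $\Phi'$ as $\mathbf x=W\mathbf v+\mathbf n$, where $\mathbf v$ and $\mathbf n$ are independent with spectra $\Psi$ and $S$. The filter $W$ is stable, because $h(0)=0$ and $\zeta G$ is stable. So the past of $(\mathbf x,\mathbf v)$ spans the same space as the past of $(\mathbf n,\mathbf v)$. Independence gives $\Sigma_{yy}=\Gamma_{yy}$, and the rate is zero.

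*Part (b).* Let $(\mathbf x_1,\mathbf y_1)$ be $\mathcal P(\kappa,1)$. Let all other coordinates be independent white sequences of variance one. Consider a zero-rate twin whose best spectral bounds are $m$ and $m\kappa'$. The covariance of $(\mathbf x_1[0],\mathbf y_1[1])$ has eigenvalues $1$ and $\kappa$, so (2) gives $t:=1/m\ge1$ and $\kappa'\ge\kappa$.

For the twin, $\Gamma_{yy}=\Sigma_{yy}$. So the diagonal entry of $\Gamma$ for $\mathbf y_1$ is at most
$$
\operatorname{Var}(\mathbf y_1[1]\mid\mathbf x_1[0])=\frac{2\kappa}{\kappa+1}<2.
$$
The other diagonal entries are at most one, so $\det\Gamma\le2$. Moreover, $\operatorname{Tr}(tR_{vv}[0]-I)\ge t(\kappa-1)/2$. Lemma 3, applied to $\mathbf v$, gives
$$
\frac{\log\kappa}{\kappa'}\cdot\frac{t(\kappa-1)}2\le\log\det(t\Gamma)\le n_V\log(2t)\le n_Vt.
$$
Rearranging proves the claim. $\square$

## 5. Proof of Theorem 2

Write $d=n_W$. In this section, constants depend only on $d$ and $\delta$, and exponentials of vectors are taken entrywise. The main step is to match a given spectrum by $oo^\star$, where the entries of the vector $o$ are stable and have stable inverses.

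### 5.1 Zero-Free Approximation

The following lemma approximates all bounded multiples of one function by zero-free functions that share the same value at the origin.

**Lemma 4.** *There is $C_0\ge1$, depending only on $\delta$, with the following property. For each $B\ge1$ there is a continuous $q$ on $\mathbb T$ with $\langle|q|^2\rangle=1$ such that, for each complex $s$ with $|s|\le B$, some complex polynomial $f$ satisfies $f(0)=0$ and, on $\mathbb T$,*
$$
|e^f-sq|\le C_0,\qquad C_0^{-1}\le|e^f|\le C_0B^{1+\delta}.
$$

*Proof:* Fix an integer $k\ge1$ with $2k/(2k-1)\le1+\delta$. Let $u$ denote the variable in the closed unit disc. Choose $r\in[0,1)$ with $\langle|1-ru|^{-2k}\rangle=B^2$, and set $q(u)=B^{-1}(1-ru)^{-k}$.

On the arc $|\arg u|\le1-r$, we have $|1-ru|\le2(1-r)$. Hence $B^2\ge4^{-k}\pi^{-1}(1-r)^{1-2k}$, and
$$
|sq|\le(1-r)^{-k}=O(B^{1+\delta}).\tag{8}
$$

Write $s/B=\lambda^ke^{j\theta}$ with $0\le\lambda\le1$ and $|\theta|\le\pi$. Set
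$$
t(u)=\frac{1-ru}{1-ru+\lambda}.
$$
Then $\operatorname{Re}(1/t)\ge1$, so $0<|t|\le1$ and $\log t$ is analytic near the closed disc. Also $t(0)\in[1/2,1]$ and $sq=e^{j\theta}t^{-k}(1-t)^k$. Define
$$
Q(t)=j\theta-k\sum_{i=1}^{k-1}\frac{t^i}{i}+\beta t^k,\qquad f(u)=Q(t(u))-k\log t(u),
$$
with $\beta$ chosen so that $f(0)=0$. Since $t(0)\ge1/2$, we have $\beta=O(1)$. So $Q=O(1)$ for $|t|\le1$, and $|e^f|\ge|e^{Q}|$ is bounded below.

The entire function $e^{Q(t)}-e^{j\theta}(1-t)^k$ vanishes to order at least $k$ at zero and is $O(1)$ for $|t|\le1$. By the maximum principle it is $O(|t|^k)$ there. Dividing by $t^k$ gives $e^f-sq=O(1)$, and (8) gives the upper bound on $|e^f|$. Finally, replace $f$ by a Taylor polynomial of high degree. $\square$

**Lemma 5.** *Let $\Xi$ be a rational $d\times d$ spectrum with $\frac12I\preceq\Xi\preceq\kappa I$. There is a vector $o$ of stable functions with $oo^\star\equiv\Xi$ and $c\le|o_i|^2\le C\kappa^{1+\delta}$ on $|z|\ge1$. The constants $c,C>0$ depend only on $d$ and $\delta$.*

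*Proof:* Set
$$
\mu=\frac1{8dC_0},\qquad B=\frac{\sqrt{2d\kappa}}{\mu},\qquad a_-=\frac{\mu}{C_0},\qquad a_+=\mu C_0B^{1+\delta}.
$$
Let $\mathcal F$ be the set of vectors $f$ of complex polynomials with $f(0)=0$ and $a_-\le\mu|e^{f_i}|\le a_+$ on $\mathbb T$. This set is convex, since the constraints are bounds on $\operatorname{Re}f_i$. Let $\Theta(f)=\mu^2\langle e^f(e^f)^\star\rangle$, and let $\mathcal K$ be the closed convex hull of $\Theta(\mathcal F)$.

*Step 1: every constant Hermitian $X$ with $\frac14I\preceq X\preceq\kappa I$ lies in $\mathcal K$.*

Use the norm $\|Y\|_X=\|X^{-1/2}YX^{-1/2}\|$ on Hermitian matrices. If $\|Y-X\|_X\le1$, then $0\preceq Y\preceq2X$. By its eigendecomposition, $Y$ is an average of $d$ matrices $\xi\xi^\star\preceq2dX$. Each such $\xi$ has $\|X^{-1/2}\xi\|\le\sqrt{2d}$ and $|\xi_i|\le\mu B$.

Lemma 4, applied with $s=\xi_i/\mu$, gives $f\in\mathcal F$ with $\mu e^f=q\xi+r$, where
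$$
\|X^{-1/2}r\|\le2\sqrt d\,\mu C_0=\frac{1}{4\sqrt d}.
$$
Since $\langle|q|^2\rangle=1$,
$$
\|\Theta(f)-\xi\xi^\star\|_X\le\frac{2\sqrt{2d}}{4\sqrt d}+\frac1{16d}<1.
$$
So every point of the unit ball about $X$ is within distance one of $\mathcal K$. For every real linear functional $\varphi$ with dual norm one, this gives $\varphi(X)+1\le\max_{\mathcal K}\varphi+1$. By separation, $X\in\mathcal K$.

*Step 2: approximate matching.*

Fix $0<\sigma\le1/4$ with $d\sqrt{2\sigma}\le a_-/4$. Call a matrix function *accurate* if each of its coefficients at lags $|k|<N$ differs from that of $\Xi-\sigma I$ by less than $\sigma/(4N)$ in norm.

By Step 1, $\Xi(z)-\sigma I\in\mathcal K$ for all $z\in\mathbb T$. Cut the upper half of $\mathbb T$ into short arcs. On each arc, approximate $\Xi-\sigma I$ by one finite convex combination of matrices $\Theta(f)$, and divide the arc among these $f$ in proportion to their weights. On the lower half, use the polynomials with conjugate coefficients. For fine enough approximations, this gives a step function $z\mapsto f_z\in\mathcal F$ for which $\Theta(f_z)$ is accurate.

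The finitely many coefficients of $f_z$ are step functions of $z$. Replace them by Fejér means of a common high order. Convexity keeps $f_z$ in $\mathcal F$, and bounded convergence preserves accuracy. Now $f_z(u)$ is a real Laurent polynomial in $z$ and a polynomial in $u$ without constant term.

Next substitute $u=z^{-L}$. This device is familiar from the theory of analytic discs (Poletsky, 1991; Bu and Schachermayer, 1992). For large $L$, $f_z(z^{-L})$ is a polynomial in $z^{-1}$. Set $o^{(0)}=\mu\exp f_z(z^{-L})$. By the maximum principle, $a_-\le|o^{(0)}_i|\le a_+$ on $|z|\ge1$.

For continuous $F$ on $\mathbb T^2$, the mean of $F(z,z^{-L})$ tends to the mean of $F$ over $\mathbb T^2$ as $L\to\infty$. This is immediate for trigonometric polynomials and follows in general by uniform approximation. So $o^{(0)}o^{(0)\star}$ is accurate for large $L$.

Truncate the power series of $o^{(0)}$ in $z^{-1}$ at a high degree, and keep the same name for the result. It is stable, $o^{(0)}o^{(0)\star}$ is still accurate, and $a_-/2\le|o_i^{(0)}|\le2a_+$ on $|z|\ge1$.

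*Step 3: exact matching.*

Let $E$ be the Laurent polynomial with lags $|k|<N$ for which $E\equiv\Xi-o^{(0)}o^{(0)\star}$. Accuracy gives $\frac\sigma2I\preceq E\preceq2\sigma I$. Let $o^{(1)},\dots,o^{(d)}$ be the columns of a stable spectral factor of $E$. Their entries have modulus at most $\sqrt{2\sigma}$ on $|z|\ge1$.

Apply Lemma 1 to all products $o^{(k)}o^{(l)\star}$, and set $o=\sum_{l=0}^d\zeta^lo^{(l)}$. Then
$$
oo^\star\equiv o^{(0)}o^{(0)\star}+E\equiv\Xi.
$$
The choice of $\sigma$ gives $a_-/4\le|o_i|\le3a_+$ on $|z|\ge1$. Since $a_+^2=O(\kappa^{1+\delta})$, the lemma follows. $\square$

### 5.2 Proof of Theorem 2

*Part (a).* Choose a real matrix $A$ with $A_{il}\ne0$ exactly when $l\to i$ is an edge of $\mathcal G$, scaled so that $\|A\|\le1/(2\sqrt\kappa)$. With $\eta=1/(4\kappa)$, set
$$
\Phi_0=\Phi-A\Phi A^\top,\qquad\Xi=\Phi_0-\frac{\eta}{1+\eta}\operatorname{diag}\Phi_0,
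$$
where $\operatorname{diag}$ keeps the diagonal of a matrix. Then $\frac12I\preceq\Xi\preceq\kappa I$ and $\Xi+\eta\operatorname{diag}\Xi=\Phi_0$.

Take $o$ from Lemma 5. Let $D$ be the diagonal matrix with entries $o_i$, and let $\mathbb 1$ be the vector of ones. Then
$$
\Phi_1:=D(\mathbb 1\mathbb 1^\top+\eta I)D^\star=oo^\star+\eta\operatorname{diag}(oo^\star)\equiv\Phi_0.
$$
The condition number of $\Phi_1$ is at most $(1+d/\eta)\cdot O(\kappa^{1+\delta})=O(\kappa^{2+\delta})$.

Take $\zeta$ from Lemma 1, applied to $\Phi_1$. Set $T=I-\zeta A$ and $\Phi'=T^{-1}\Phi_1(T^{-1})^\star$. Since $\|A\|\le1/2$, this increases the condition number by a factor of at most $9$. The Neumann series converges uniformly, and
$$
\Phi'=\sum_{k,l\ge0}\zeta^{k-l}A^k\Phi_1(A^\top)^l\equiv\sum_{k\ge0}A^k\Phi_0(A^\top)^k=\Phi,
$$
where the last sum telescopes. So $\Phi'$ is an $N$-twin.

The filter $D(\infty)D^{-1}T$ is stable, has a stable inverse, equals $I$ at $\infty$, and whitens the twin. It is therefore $I-H$, where $H$ is the optimal predictor of the twin. Its off-diagonal entries are nonzero exactly where those of $A$ are. So the DI graph is $\mathcal G$.

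*Part (b).* Use the VAR(1) from the proof of Theorem 1(b), and let the subscripts $x,y$ refer to $\mathbf x_1,\mathbf y_1$. Consider a twin $\Phi'$ with empty graph whose best spectral bounds are $m$ and $m\kappa'$.

Its predictor $H$ is diagonal, and $(I-H)\Phi'(I-H)^\star=\Sigma$. So the coherence $r=|\Phi'_{yx}|/\sqrt{\Phi'_{xx}\Phi'_{yy}}$ is constant on $\mathbb T$. By the Cauchy–Schwarz inequality,
$$
\frac{\kappa-1}2=R_{yx}[1]\le\langle|\Phi'_{yx}|\rangle\le r\,\frac{\kappa+1}2,
$$
so $1-r^2\le1/K$. The Schur complement $(1-r^2)\Phi'_{yy}$ is at least $m$. Hence $Km\le\Phi'_{yy}\le\kappa'm$.

Since $H$ is diagonal, the error in predicting $\mathbf y_1$ from its own past is
$$
\Sigma_{yy}\le\operatorname{Var}(\mathbf y_1[1]\mid\mathbf x_1[0])=R_{yy}[0]/K.
$$
In particular, $\Phi'_{yy}$ is not constant, so $k:=\kappa'/K>1$. Lemma 3, applied to $\mathbf y_1$, gives $K\le(k-1)/\log k\le k$. Therefore $k\ge K\log k\ge K\log K$. $\square$

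## 6. Proof of Theorem 3

### 6.1 Elementary Matrix Bounds

**Lemma 6.** *The function $\Lambda$ is convex and nondecreasing, and it vanishes exactly on $[0,\psi(K)]$.*

*Proof:* We have $\psi'(s)=(s-1)/(2s(s+1))$. On the three intervals that define $g$, the derivative $\Lambda'(\psi(s))$ therefore equals
$$
0,\qquad\frac{s-K}{s-1}\cdot\frac{s+1}{s+K},\qquad\frac{s(s+1)}{(2\kappa+1-s)(\kappa+1-s)}.
$$
These expressions are nonnegative and nondecreasing, and they agree at the junctions. Also, $g(s)=1$ exactly when $s\le K$. $\square$

The next lemma limits how much mutual information can be removed by conditioning. It combines the standard arguments for the Kantorovich and Wielandt inequalities (Horn and Johnson, 2012).

**Lemma 7.** *Let $(\mathbf a,\mathbf b,\mathbf c)$ be jointly Gaussian with covariance between $I$ and $\kappa I$, and let $\mathbf b$ have dimension $n$. Then $I(\mathbf a;\mathbf b)\le n\psi(\kappa)$ and*
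$$
I(\mathbf a;\mathbf b\mid\mathbf c)\ge n\Lambda\left(I(\mathbf a;\mathbf b)/n\right).
$$

*Proof:* Let $V$ be the joint covariance. Let $T$ be the covariance of $(\mathbf a,\mathbf b)$ and $T'\preceq T$ its covariance given $\mathbf c$. The eigenvalue bounds give $V^{-1}\preceq((\kappa+1)I-V)/\kappa$. Taking leading blocks gives $(T')^{-1}\preceq((\kappa+1)I-T)/\kappa$. So, for unit vectors $u$,
$$
u^\top T'u\ge\frac1{u^\top(T')^{-1}u}\ge\frac{\kappa}{\kappa+1-u^\top Tu}.\tag{9}
$$

Let $r_1\ge\dots\ge r_q$ be the canonical correlations of $\mathbf a$ and $\mathbf b$, where $q=\min\{\dim\mathbf a,n\}$. Set $s_i=(1+r_i)/(1-r_i)$, so that $I(\mathbf a;\mathbf b)=\sum_i\psi(s_i)$. Define $s_i'$ from $T'$ in the same way.

Let $D$ be the diagonal matrix that changes the sign of the $\mathbf b$ coordinates. In canonical coordinates, the pencil $(T,DTD)$ has eigenvalues $s_i$ and $1/s_i$, and any others equal one. By the Courant–Fischer theorem,
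$$
s_i=\max_{\dim\mathcal U=i}\ \min_{u\in\mathcal U,\ \|u\|=1}\frac{u^\top Tu}{u^\top DTDu}.
$$
In particular $s_i\le\kappa$, which proves the first claim.

Take a unit vector $u$ in an optimal subspace, and set $\lambda=u^\top Tu$. Then $1\le u^\top DTDu\le\lambda/s_i$, so $\lambda\in[s_i,\kappa]$. By (9) and $T'\preceq T$,
$$
\frac{u^\top T'u}{u^\top DT'Du}\ge\frac{\kappa s_i}{\lambda(\kappa+1-\lambda)}.
$$
The right side is smallest at $\lambda=\max\{s_i,(\kappa+1)/2\}$. Applying Courant–Fischer to $T'$, and using $s_i'\ge1$, gives $s_i'\ge g(s_i)$. Hence
$$
I(\mathbf a;\mathbf b\mid\mathbf c)\ge\sum_{i=1}^q\Lambda(\psi(s_i)).
$$
Pad the sum to $n$ terms with $\Lambda(0)=0$ and apply Jensen's inequality. $\square$

### 6.2 Proof of Theorem 3

*Part (a).* For $q>p$, set $\mathbf a=\mathbf x[-p:0]$, $\mathbf b=\mathbf y[0]$ and $\mathbf c=\mathbf v[-q:-p]$. Schur complements inherit the bounds (2), so Lemma 7 applies conditionally on $\mathbf v[-p:0]$. It gives $I_p\le n_Y\psi(\kappa)$ and
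$$
I_q\ge I(\mathbf a;\mathbf b\mid\mathbf v[-q:0])\ge n_Y\Lambda(I_p/n_Y).
$$
Letting $q\to\infty$ proves (6).

Since $U_p\preceq R_{yy}[0]$ and $S_p\succeq\Sigma_{yy}$,
$$
I_p-I^\infty\le\frac12\log\frac{\det R_{yy}[0]}{\det\Gamma_{yy}}.
$$
When $n_Z=0$, Lemma 3 applied to $\mathbf y$ gives (7).

On the event (5), $\tilde{\mathbf R}$ lies between $(1-\epsilon/c_{\min})\mathbb E\tilde{\mathbf R}$ and $(1+\epsilon/c_{\min})\mathbb E\tilde{\mathbf R}$. Schur complements are monotone and homogeneous, so the estimates of $S_p$ and $U_p$ satisfy the same relative bounds. Thus
$$
|\tilde{\mathbf I}-I_p|\le\Delta.\tag{10}
$$
The right sides of (6) and (7) are nondecreasing in $I_p$, which proves the last claim.

*Part (b).* It suffices to treat scalar $\mathbf x,\mathbf y,\mathbf z$. The general case follows by taking $n_Y$ independent copies and filling the remaining coordinates with independent white noise of variance one.

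Write $t=\psi(s)$ with $s\in[1,\kappa]$. Set $\lambda_+=\max\{s,(\kappa+1)/2\}$ and $\lambda_-=\lambda_+/s$. Let $(\boldsymbol\alpha[k],\boldsymbol\gamma[k],\boldsymbol\beta[k])$ be i.i.d. Gaussian triples with covariance
$$
\begin{bmatrix}\lambda_+&c&0\\c&\kappa+1-\lambda_+&0\\0&0&\lambda_-\end{bmatrix},\qquad c^2\le(\lambda_+-1)(\kappa-\lambda_+).
$$
The leading $2\times2$ block has trace $\kappa+1$ and determinant at least $\kappa$. So all eigenvalues of the matrix lie in $[1,\kappa]$.

Define $\mathbf x,\mathbf y$ by (3) and set $\mathbf z[k]=\boldsymbol\gamma[k+N+1]$. Rotations and delays are unitary on $\mathbb T$, so this sequence is in $\mathcal C$. Within $\mathbf w[0:N]$, the pair $(\mathbf x,\mathbf y)$ uses triples with indices at most $N$, while $\mathbf z$ uses indices above $N$. Hence the law of the data does not depend on $c$.

For $c=0$, we obtain a VAR(1) that does not depend on $N$ and has $I_p=I^\infty=t$. For general $c$, the only past variables that involve the triple with index $k$ are $\mathbf x[k-1]$ and $\mathbf z[k-N-1]=\boldsymbol\gamma[k]$. So the rate is
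$$
I(\mathbf x[k-1];\mathbf y[k]\mid\boldsymbol\gamma[k])=\psi(\lambda'/\lambda_-),\qquad\lambda'=\lambda_+-\frac{c^2}{\kappa+1-\lambda_+}.
$$
As $c$ varies, $\lambda'$ covers $[\kappa/(\kappa+1-\lambda_+),\lambda_+]$. This interval contains $g(s)\lambda_-$, and that choice gives rate $\Lambda(t)$. $\square$

### 6.3 Proof of Corollary 1

By (6) and Lemma 6, every zero-rate member of $\mathcal C$ satisfies $I_p\le\tau$ for all $p$, with $\tau=n_Y\psi(K)$. When $n_Z=0$, (7) gives the same conclusion with $\tau=\frac{n_Y}2\log\frac{\kappa-1}{\log\kappa}$.

Take $p=\lceil\log N\rceil$, and compute $\Delta$ with failure probability $\min\{\nu,1/N\}$. Reject when $\epsilon<c_{\min}$ and $\tilde{\mathbf I}-\Delta>\tau$. By (10), this test has level $\nu$. Since $\Delta\to0$ and $I_p\to I^\infty$, its power tends to one whenever $I^\infty>\tau$. So $I^*\le\tau$.

Conversely, a sequence that has a zero-rate $N$-twin in $\mathcal C$ for every $N$ is not certifiable. If $n_X,n_Z\ge n_Y$, Theorem 3(b) gives such a sequence with rate $n_Y\psi(K)$. The closed form follows from $\frac12\log K=\psi(\kappa)$.

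If $n_X\ge n_Y$ and $n_Z=0$, let $\kappa$ be large and set $\kappa_0=\kappa/(1188(4+\log\kappa))$. Take $n_Y$ independent copies of $\mathcal P(66\kappa_0,66)$, and fill any remaining coordinates with independent white noise of variance $66$. Theorem 1(a), with constants $66$ and $66\kappa_0$, gives zero-rate twins in $\mathcal C$. The rate of the sequence is $n_Y\psi(\kappa_0)\ge\frac{n_Y}{2}\log(\kappa_0/4)$. $\square$

## 7. Example

Let $c_{\min}=1$ and $c_{\max}=9$, with scalar $\mathbf x,\mathbf y,\mathbf z$. Corollary 1 gives $I^*=\log(17/15)$. This rate is attained by
$$
\mathbf y[k]=\tfrac8{17}\mathbf x[k-1]+\mathbf e[k],
$$
where $\mathbf x,\mathbf e,\mathbf z$ are independent and white with variances $17/5$, $45/17$ and $5$. Its zero-rate twin from Section 6.2 is
$$
\mathbf x[k]=\tfrac{2\sqrt2}{5}\mathbf z[k-N]+\mathbf e_1[k],\qquad\mathbf y[k]=\tfrac{2\sqrt2}{5}\mathbf z[k-N-1]+\mathbf e_2[k],
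$$
where $\mathbf z,\mathbf e_1,\mathbf e_2$ are independent and white with variances $5$, $9/5$ and $9/5$. The spectrum of the twin has eigenvalues $1$, $9/5$ and $9$.

In a record of length $N$, $\mathbf z$ is independent of $(\mathbf x,\mathbf y)$ under both models. Under the second, it nevertheless accounts for the entire apparent link. All predictor poles in both models are at the origin, so knowing the pole radius $\rho$ without the gain bound $b$ does not help.

## 8. Conclusion and Future Work

For Gaussian sequences with positive definite rational spectra, a finite record can always be explained without a given causal link, and indeed by any DI graph. In fixed dimension, the worst-case condition numbers required are of order $\kappa\log\kappa$ and $\kappa^{2+o(1)}$. With fixed spectral bounds and no predictor decay bound, a lower confidence bound is still available, and Theorem 3 gives its exact worst-case limit when $n_X,n_Z\ge n_Y$. Two refinements remain open: the gap between $\kappa^2\log\kappa$ and $\kappa^{2+\delta}$ in Theorem 2, and the bounded term in the threshold for $n_Z=0$.
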